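# A Short Convergence Proof for Group Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group Hard Thresholding Algorithm (GHTA) of Chonavel, Aïssa-El-Bey and Hajji minimizes an $\ell_{2,0}$ penalized least squares criterion over one block at a time, in randomly permuted sweeps. We give a short, self-contained proof of their convergence theorem. The criterion is the sum of a term that takes finitely many values and a remainder with summable expectation, so the first term is eventually constant. For matrices of full column rank, which the original proof implicitly requires, this already gives convergence. A reordering of one sweep removes the rank condition. The linear rate follows at once.

**Keywords:** group sparsity, block coordinate descent, $\ell_{2,0}$ regularization, random permutations, linear convergence.

## 1. Introduction

Hard thresholding is a standard tool for sparse regression, and its convergence proofs fall into a few families. The largest relies on sufficient decrease: a conservative step size or a proximal term makes each move lower the criterion by a fixed multiple of its squared length. The support can then change only finitely often. This covers iterative hard thresholding [1], its random coordinate versions [2] and its cyclic group version [3]. Recent analyses based on the Kurdyka–Łojasiewicz inequality, such as [4], need the same margin.

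Exact coordinate minimization has no such margin, since a coordinate can jump away from zero for an arbitrarily small gain. Hazimeh and Mazumder [5] treat the scalar case by adding unthresholded "spacer steps" to the algorithm, under a linear independence assumption.

For block sparse problems, Chonavel, Aïssa-El-Bey and Hajji [6] keep the exact updates and shuffle the blocks before each sweep. Their main result [6, Theorem 4] is that this algorithm, GHTA, converges to a fixed point of the criterion. Their proof, the only one we know, has seven steps. It bounds the iterates, classifies the local minima, and identifies the accumulation points by means of neighbourhoods, subsequences and a theorem on the randomized block Gauss–Seidel method [7].

In this paper we follow a single number attached to the current support, which makes the study of accumulation points unnecessary. Our contributions are: ***(i)*** a two-step proof of convergence for matrices of full column rank, ***(ii)*** two further steps that cover all ranks and give the linear rate, and ***(iii)*** a treatment of ties at the threshold and of the norm in which the rate holds. Beyond linear algebra we use only elementary probability and the fact that a nonzero polynomial vanishes on a Lebesgue null set.

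Section 2 sets up the model and Section 3 examines a single block update. Section 4 contains the proof and relates it to earlier work. Section 5 gives extensions, Section 6 gives examples that delimit the statements, and Section 7 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $(\cdot)^T$ the transpose and $(\cdot)^\#$ the pseudo-inverse. The support of a block vector $w=(w_1,\dots,w_N)$ is $\{n:w_n\ne0\}$, and $\|w\|_{2,0}$ is its cardinality.

## 2. Problem formulation

We use the real form of the model of [6]. The matrix $A=[A_1,\dots,A_N]$ has isometric blocks, $A_n^TA_n=I$, and is otherwise arbitrary. The observation is $y=Aw^\circ+\zeta$, with $\zeta$ a nondegenerate Gaussian noise. We only use the fact that $y$ has a density. For $\alpha>0$, the criterion is

$$\mathcal L(w)=\|r\|^2+\alpha\|w\|_{2,0},\qquad r=y-Aw. \tag{1}$$

### 2.1. The level of a support

For $S\subset\{1,\dots,N\}$, let $V_S$ be the span of the columns of the $A_n$, $n\in S$, and let $P_S$ be the orthogonal projector onto $V_S$. The *level* of $S$ is

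$$c(S)=\|y-P_Sy\|^2+\alpha|S|.$$

If $w$ has support $S$, its *remainder* is $e=P_Sr=P_Sy-Aw\in V_S$. Since $r-e=y-P_Sy$ is orthogonal to $V_S$,

$$\mathcal L(w)=c(S)+\|e\|^2,\qquad\text{and}\qquad A_n^Tr=A_n^Te\ \text{ whenever }\ \operatorname{range}A_n\subset V_S. \tag{2}$$

### 2.2. Generic observations

We call $y$ *generic* if, for all $S$ and $S'$,

$$c(S)=c(S')\quad\Longrightarrow\quad |S|=|S'|\ \text{ and }\ V_S=V_{S'}. \tag{3}$$

Almost every $y$ is generic. Indeed, $c(S)-c(S')=y^T(P_{S'}-P_S)y+\alpha(|S|-|S'|)$ is a nonzero polynomial in $y$ unless the right side of (3) holds.

## 3. Block-wise optimality conditions

Let $z_n=w_n+A_n^Tr$. Replacing $w_n$ by $u$ gives the squared residual

$$\|r-A_n(u-w_n)\|^2=\|r\|^2-\|A_n^Tr\|^2+\|u-z_n\|^2. \tag{4}$$

Up to a common constant, the choice $u=0$ thus costs $\|z_n\|^2$, while a nonzero $u$ costs $\alpha+\|u-z_n\|^2$. Hence $\mathcal L$ is minimized over block $n$ by the *update*

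$$w_n\leftarrow H_\alpha(z_n),\qquad H_\alpha(z)=\begin{cases}z&\text{if }\|z\|^2>\alpha,\\0&\text{otherwise.}\end{cases}$$

By (2) and (4), updates have the following two properties.

* **(D)** An update never increases $\mathcal L$. If $w_n\ne0$, it lowers $\mathcal L$ by at least $\|A_n^Te\|^2$, because the choice $u=z_n$ already does so.
* **(P)** An update that preserves the support $S$ does nothing if $n\notin S$. If $n\in S$, it adds $A_n^Te$ to $w_n$ and replaces $e$ by its orthogonal projection $(I-A_nA_n^T)e$.

A *fixed point* of $\mathcal L$ is a vector each of whose blocks minimizes $\mathcal L$ when the others are held fixed. Equivalently, for every $n$,

$$\big(w_n=z_n\ \text{ and }\ \|z_n\|^2\ge\alpha\big)\quad\text{or}\quad\big(w_n=0\ \text{ and }\ \|z_n\|^2\le\alpha\big). \tag{5}$$

Such a point belongs to the set $\mathcal F=\{w:w_n=H_\alpha(z_n)\text{ for all }n\}$ of [6] unless there is a tie $\|w_n\|^2=\alpha$. Ties are dealt with in Section 5.2.

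**Theorem 1.** *Every fixed point of $\mathcal L$ is a local minimizer.*

**Proof.** Let $w$ be a fixed point with support $S$. By (5), $A_n^Tr=0$ for $n\in S$, so $e=0$. By (2), $w$ minimizes $\mathcal L$ among vectors with support $S$. Any other vector close enough to $w$ has a strictly larger support. Its penalty is higher by at least $\alpha$, and its quadratic term is lower by less than $\alpha$. ∎

## 4. Group Hard Thresholding Algorithm (GHTA)

We recall the algorithm of [6]. Its permutations are uniform, mutually independent, and independent of $(y,w^1)$.

> **Algorithm 1** (GHTA [6]). Given $A$, $y$, $\alpha$ and $w^1$, repeat for $k=1,2,\dots$:
>
> 1. Draw a random permutation of the $N$ blocks.
> 2. Starting from $w^k$, update the blocks one after the other in that order. Call the result $w^{k+1}$.

We call one pass a *sweep*. A sweep visits each block once, so a block that enters or leaves the support keeps its new status until the sweep ends.

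### 4.1. Convergence Analysis

The conclusion of [6, Theorem 4] is almost sure with respect to the permutations and the noise (steps 6 and 7 of its proof). Since almost every $y$ is generic, it is contained in the following statement.

**Theorem 2.** *Let $y$ be generic and $w^1$ arbitrary. With probability one, the support of $w^k$ is eventually constant, and $w^k$ converges to a fixed point $w^*$ of $\mathcal L$, hence to a local minimizer.*

**Proof.** Let $S_k$, $c_k$, $e^k$ and $\mathcal L_k$ be the support, level, remainder and criterion value of $w^k$.

1. ***The remainder tends to zero.*** A vector of $V_S$ that is orthogonal to all the blocks of $S$ is zero, and there are finitely many $S$. So there is $\kappa>0$ such that $\frac1N\sum_{n\in S}\|A_n^Tv\|^2\ge\kappa\|v\|^2$ for all $S$ and all $v\in V_S$. The first block of a sweep is uniform, so (D) gives $\mathbb E[\mathcal L_k-\mathcal L_{k+1}]\ge\kappa\,\mathbb E\|e^k\|^2$. Summing yields $\mathbb E\sum_k\|e^k\|^2\le\mathcal L_1/\kappa$. In particular, $e^k\to0$ almost surely.

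2. ***The level is eventually constant.*** By (2),
$$|c_{k+1}-c_k|\le(\mathcal L_k-\mathcal L_{k+1})+\|e^k\|^2+\|e^{k+1}\|^2,$$
and the right side has summable expectation. As there are finitely many levels,
$$\sum_k\mathbb P(c_{k+1}\ne c_k)<\infty. \tag{6}$$
The claim follows from the Borel–Cantelli lemma.

   *If $A$ has full column rank, convergence is now proved.* Indeed, $V_S$ then determines $S$, so $S_k$ is eventually a constant $S$ by (3), and $w^k=A^\#(P_Sy-e^k)\to A^\#P_Sy$.

3. ***The support is eventually constant, whatever the rank.*** Call sweep $k$ an *exchange* if $\|e^k\|^2\le\alpha$ and the sweep changes the support but not the level. By steps 1 and 2, it suffices to show that there are almost surely finitely many exchanges.

   Consider an exchange, and let $J=\{n\notin S_k:\operatorname{range}A_n\subset V_{S_k}\}$. In any sweep from $w^k$, as long as the support has not changed, the update of a block $n\in J$ does nothing, because (2) and (P) give $\|z_n\|^2=\|A_n^Te\|^2\le\|e^k\|^2\le\alpha$. But by (3), only blocks of $J$ can enter during an exchange. Its first change of support is therefore the exit of some block $p$.

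   Now move the blocks of $J$ to the front of the permutation, keeping the others in order. The blocks of $J$ stay zero, so $p$ is reached in the same state as before and still exits. Either no block enters and the support shrinks, or a block outside $J$ enters and the span changes. By (3), this reordered sweep changes the level.

   Thus, if some permutation gives an exchange from $w^k$, another one changes the level. Consequently
$$\mathbb P(\text{sweep }k\text{ is an exchange})\le N!\;\mathbb P(c_{k+1}\ne c_k),$$
and (6) with the Borel–Cantelli lemma proves the claim.

4. ***The iterates converge to a fixed point.*** Once the support is a constant $S$, (P) gives $e^{k+1}=Qe^k$, where $Q$ is the product, in some order, of the projectors $I-A_nA_n^T$, $n\in S$. An orthogonal projector shortens every vector that it moves. So $\|Qv\|=\|v\|$ forces $A_n^Tv=0$ for all $n\in S$, which for $v\in V_S$ means $v=0$. Hence $Q$ has norm less than one on $V_S$. Let $\lambda\in(0,1)$ bound these norms for the finitely many supports and orders. By (P), for all large $k$,
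$$\|e^{k+1}\|\le\lambda\|e^k\|,\qquad\|w^{k+1}-w^k\|\le\sqrt N\,\|e^k\|. \tag{7}$$
So $w^k$ converges to some $w^*$. So do the states within the sweeps, whose blocks are those of $w^k$ or $w^{k+1}$. The pair $(w_n,z_n)$ satisfies the closed condition (5) after each update of block $n$. Therefore $w^*$ satisfies (5) for every $n$. ∎

The linear rate of [6, Theorem 5] is an immediate consequence. Put $C=\sqrt N/(1-\lambda)$ and $\|x\|_A=\max(\|Ax\|,\|x\|/C)$. This norm and the constants $\lambda$ and $C$ depend only on $A$.

**Theorem 3.** *In the setting of Theorem 2, there is almost surely a $k_0$ such that, for $k\ge k_0$,*

$$\|w^{k+1}-w^*\|_A\le\lambda\|w^k-w^*\|_A\qquad\text{and}\qquad\|w^k-w^*\|\le C\lambda^{k-k_0}\|e^{k_0}\|.$$

**Proof.** Let the support be $S$ from $k_0$ on. Since $e^k=P_Sy-Aw^k\to0$, we have $e^k=A(w^*-w^k)$. Summing (7) gives $\|w^k-w^*\|\le C\|e^k\|$. Thus $\|w^k-w^*\|_A=\|e^k\|$, and both claims follow from (7). ∎

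The norm is left unspecified in [6, Theorem 5]. Section 6.2 shows that the one-step inequality can fail for the Euclidean norm.

### 4.2. Connection with earlier proofs

Several ingredients come from [6]. The block update is computed in its Section 3, and our Theorem 1 is essentially step 4 of its convergence proof. Its step 6 exploits favourable permutations, and its step 7 uses the noise to separate the values of the local minima. There, separation is invoked last, after the accumulation points have been identified. Here, (2) lets us apply it directly to the supports. This removes the boundedness argument, the subsequences and the appeal to [7]. Boundedness is deduced in [6] from coercivity of $\mathcal L$, which holds exactly when $A$ has full column rank. In that setting, our steps 1 and 2 suffice for convergence.

Step 1 is the usual expected decrease estimate for randomized coordinate descent [8], which is combined with sufficient decrease in [2] to control changes of support. Step 4 is the classical argument for products of projectors [9]. The plan of freezing the support before applying linear theory already appears in [1]. To our knowledge, the shortcut of step 2 and the reordering of step 3 are new.

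## 5. Extensions

### 5.1. Non-isometric blocks

When each $A_n$ merely has full column rank, the QR-GHTA algorithm of [6] factors $A_n=Q_nR_n$ and runs GHTA on the variables $R_nw_n$. This invertible change of variables preserves blocks, supports and criterion values. Theorems 2 and 3 therefore carry over, with the norms transported by the same change of variables.

### 5.2. Ties at the threshold

At a tie, both $0$ and $z_n$ minimize $\mathcal L$ over block $n$, and $H_\alpha$ selects $0$. The proof in [6] does not examine whether the limit respects this convention. Almost surely it does, for any initialization in the full rank case and for the usual initializations in general.

**Theorem 4.** *Let $y$ have a density. Then $w^*\in\mathcal F$ almost surely in each of the following cases:*

* *(a) $A$ has full column rank;*
* *(b) $w^1=By$ for a fixed matrix $B$, for instance $w^1=0$;*
* *(c) $(y,w^1)$ has a joint density.*

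**Proof.** We must exclude $\|w_n^*\|^2=\alpha$. Let $\xi=y$ in cases (a) and (b), and $\xi=(y,w^1)$ in case (c). For a fixed matrix $M$, the polynomial $\|M\xi\|^2-\alpha$ is nonzero, so it almost surely does not vanish. By Fubini's theorem, it suffices to show that, for fixed permutations, $w_n^*=M\xi$ with $M$ in a countable set independent of $\xi$.

In case (a), this follows from $w^*=A^\#P_Sy$. In the other cases, fix one of the countably many eventually constant sequences of supports. It prescribes whether each update is $w_n\leftarrow z_n$ or $w_n\leftarrow0$. The iterates of this prescribed recursion are linear in $\xi$. The $\xi$ for which they converge form a subspace, on which the limit is linear, as required. ∎

## 6. Examples

### 6.1. Ties can occur

Let $\alpha=1$ and $A=[a_1,a_2]$, with unit columns such that $a_1^Ta_2=-1/2$. For $y=t_1a_1+t_2a_2$ we have $z_1-t_1=(w_2-t_2)/2$, and symmetrically for $z_2$. Take $t_1=t_2=1$ and $w^1=(2,2)$. Both coordinates stay above $1$ and tend to $1$, whereas $H_1(1)=0$. So membership in $\mathcal F$ can fail for exceptional $y$, even with full column rank.

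Next, let $u\in\mathbb R^3$ be a unit vector orthogonal to $a_1$ and $a_2$. Take $A_n=[a_n,u]$ and $y=t_1a_1+t_2a_2+t_3u$, with $0<t_1<1<t_2$. Start from $w_n^1=(t_n+1,s_n)$, where $s_1=\sqrt{1-t_1^2}$ and $s_2=t_3-s_1$. The residual stays orthogonal to $u$, so the $s_n$ never move, while the first coordinates tend to $t_n$ from above. Both blocks keep a norm greater than $1$, and $\|w_1^*\|=1$. This happens on an open set of $y$, so Theorem 4 cannot be extended to all matrices and all data-dependent initializations.

### 6.2. The Euclidean error need not contract

Let $\gamma=\cos\theta=\sqrt{0.9}$ and $(\theta_1,\dots,\theta_4)=(-\theta,0,\theta,0)$. Put $A_n=(\cos\theta_n,\sin\theta_n)^T$ and $b_n=(-\sin\theta_n,\cos\theta_n)^T$. If $r=hb_m$, an unthresholded update of block $n$ adds $h\sin(\theta_n-\theta_m)$ to $w_n$ and leaves $r=h\cos(\theta_n-\theta_m)\,b_n$.

Given any $y$, choose $w^1$ with residual $b_1$. Without thresholding, the residual never vanishes, and by (7) the iterates stay within distance $C$ of $w^1$. Add to $w^1$ a large multiple of $(1,-\gamma,1,-\gamma)\in\ker A$, so that thresholding indeed never acts.

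Suppose that sweep $k-1$ ends with block 1, leaving $r=hb_1$, that sweep $k$ has order $(1,4,3,2)$, and that all later sweeps have order $(1,2,3,4)$. In units of $h\sin\theta$,

$$w^{k+1}-w^k=(0,-\gamma^2,\gamma,1),\qquad w^*-w^{k+1}=\frac{\gamma^3}{1-\gamma^4}\,(-1,\gamma,\gamma^2,-\gamma^3).$$

In the same units,

$$\|w^k-w^*\|^2-\|w^{k+1}-w^*\|^2=1+\gamma^2+\gamma^4-\frac{2\gamma^6}{1-\gamma^4}<0.$$

If only the first $j$ of the later sweeps are prescribed, $w^*$ moves by at most $2C|h|\gamma^{4j}$. The strict inequality therefore persists for some fixed $j$. This finite pattern of permutations almost surely occurs infinitely often, so the Euclidean error increases infinitely often.

## 7. Conclusion

The convergence of GHTA rests on the identity $\mathcal L=c(S)+\|e\|^2$. The first update of each sweep drives $e$ to zero, so the level must settle. For generic data the support settles with it, and what remains is a product of orthogonal projectors. The argument needs no coercivity, no rank condition and no outside convergence theorem. Like the original proof, it uses the randomness of both the noise and the permutations, and it makes no claim for nongeneric observations or for a fixed cyclic order.
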